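# Proximal Point Algorithms for Arbitrary Sequences of Nonexpansive Mappings in Complete CAT(0) Spaces, and the Memory They Require

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a minimizer of a proper, convex and lower semi-continuous function that is also a common fixed point of nonexpansive mappings $T_1,T_2,\dots$, where $T_n$ is available only at step $n$. We give an explicit proximal point algorithm with adaptively chosen anchors that converges strongly in every complete CAT(0) space whenever a solution exists. If the sequence is uniformly closed, that is, if $T_nx\to x$ only at common fixed points, then the limit is the solution nearest to the starting point. The number of stored points may grow arbitrarily slowly. We then prove that it must grow. In an infinite-dimensional Hilbert space, every deterministic, isometry-equivariant method that carries boundedly many points between steps fails for some uniformly closed sequence of projections onto intersecting hyperplanes. In dimension $N$, the least number of points needed by such a method lies between $N-3$ and $N+2$.

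**Mathematics Subject Classification.** 47H09, 47J25, 65K10, 90C25.

**Keywords.** Proximal point algorithm, Common fixed points, AKTT condition, Memory lower bounds, CAT(0) spaces.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, and let $\{T_n\}$ be a sequence of nonexpansive self-mappings of $C$. We wish to approximate a point of
$$\Omega=\bigcap_{n=1}^\infty F(T_n)\cap\operatorname*{argmin}_{y\in C}f(y).$$

The proximal point algorithm of Martinet [15] and Rockafellar [19] minimizes $f$ by iterating its resolvents $J_\lambda$. In 2013, Bačák [3] extended it to complete CAT(0) spaces. Güler [9] had shown that its convergence need not be strong, and a standard remedy is to add an anchor $u$, as in Halpern's iteration [10].

For sequences of mappings, Aoyama et al. [2] proved the convergence of Halpern's iteration under the *AKTT condition*
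$$\sum_{n=1}^\infty\sup_{x\in D}d(T_{n+1}x,T_nx)<\infty\quad\text{for every bounded }D\subset C,$$
together with $F(T)=\bigcap_nF(T_n)$, where $T=\lim_nT_n$. Saejung [20] obtained a CAT(0) version. In 2018, Phuengrattana, Onjai-uea and Cholamjiak [18] studied the process
$$
\begin{cases}
y_n=J_{\lambda_n}x_n,\\
z_n=\alpha_nu\oplus(1-\alpha_n)T_ny_n,\\
x_{n+1}=\beta_nz_n\oplus(1-\beta_n)T_nz_n.
\end{cases}\tag{1.1}
$$
Assuming the same two hypotheses, $\Omega\ne\emptyset$ and suitable parameter conditions, they proved strong convergence to the point of $\Omega$ nearest to $u$.

Process (1.1) makes *one pass* through the family, since $T_n$ is used only at step $n$, and it carries only the two points $u$ and $x_n$ between steps. However, its hypotheses force the mappings themselves to converge. A much weaker hypothesis, familiar from hybrid projection methods, is that $\{T_n\}$ be *uniformly closed*:
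$$d(x,T_nx)\to0\quad\Longrightarrow\quad x\in\bigcap_{n=1}^\infty F(T_n).\tag{1.2}$$
This holds under the hypotheses of [18]. It also holds when a countable family is listed in any order, with each member occurring infinitely often.

In Hilbert spaces, (1.2) is enough for the shrinking projection method of Takahashi et al. [22]; see also Bauschke et al. [5]. That method projects onto an intersection of $n$ half-spaces at step $n$, and Kimura's geodesic version [13] uses the convexity of metric half-spaces, which fails in general CAT(0) spaces. The Haugazeau and CQ methods [6,16] keep only two half-spaces, but their convergence proofs need a stronger hypothesis concerning weak cluster points. This leads to the following question.

**Question I.** Can a one-pass process solve the problem for every uniformly closed sequence in every complete CAT(0) space? If so, how many points must it store?

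Theorem 3.1 gives such a process. Like (1.1), it uses only a resolvent, the current mapping and geodesic averages, but it selects its anchor among a few earlier iterates. Their number may tend to infinity arbitrarily slowly.

Theorem 3.2, the main result, shows that no bounded number of points is enough, even for linear equations in a Hilbert space. It applies to every deterministic one-pass method that commutes with isometries, whatever its parameters and however much work it does per step. Theorem 3.3 combines the two results into a necessary and sufficient condition on the memory. Section 4 contains applications.

## 2. Preliminaries and Useful Lemmas

We refer to [4,7] for CAT(0) spaces. We write $\alpha x\oplus(1-\alpha)y$ for the point of the geodesic $[x,y]$ at distance $\alpha d(x,y)$ from $y$. For all $x,y,q\in X$ and $\alpha\in[0,1]$,
$$d(\alpha x\oplus(1-\alpha)y,q)^2\le\alpha d(x,q)^2+(1-\alpha)d(y,q)^2-\alpha(1-\alpha)d(x,y)^2.\tag{2.1}$$
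The fixed point set of $T$ is denoted by $F(T)$. For $\lambda>0$, the resolvent of $f$ is
$$J_\lambda x=\operatorname*{argmin}_{y\in C}\Big[f(y)+\frac1{2\lambda}d(y,x)^2\Big].$$

**Lemma 2.1** ([1,4]). *The mapping $J_\lambda$ is well defined and nonexpansive, and $F(J_\lambda)=\operatorname{argmin}f$. For all $x,q\in C$,*
$$2\lambda\big(f(J_\lambda x)-f(q)\big)\le d(x,q)^2-d(J_\lambda x,q)^2-d(x,J_\lambda x)^2.$$

From now on, $H$ is a real Hilbert space, $\mathcal N$ is the set of nonexpansive self-mappings of $H$, and $P_M$ is the orthogonal projection onto a subspace $M$. The lower bound already holds for $f=0$, so $f$ is omitted from the next definition.

**Definition 2.2.** Let $m:\mathbb N\to\mathbb N$. A *one-pass method with memory $m$* on $H$ consists of an arbitrary set $\mathcal S$, an element $\omega_1\in\mathcal S$, and mappings
$$\Psi_n:\mathcal S\times H^{m(n)}\times\mathcal N\to\mathcal S\times H^{m(n+1)}$$
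such that, for every surjective isometry $U$ of $H$,
$$\Psi_n(\omega,\mathbf p,T)=(\omega',\mathbf p')\quad\Longrightarrow\quad\Psi_n(\omega,U\mathbf p,UTU^{-1})=(\omega',U\mathbf p').\tag{2.2}$$
Started at $u\in H$, the method sets $\mathbf p_1=(u,\dots,u)$ and $(\omega_{n+1},\mathbf p_{n+1})=\Psi_n(\omega_n,\mathbf p_n,T_n)$. The entries of $\mathbf p_n$ are the *stored points*, and the first is the iterate $x_n$.

Thus the method knows $T_n$ completely during step $n$, and $\omega_n$ may record every number computed so far. No continuity is required. The definition covers every scheme assembled from evaluations of $T_n$, affine combinations, and projections onto intersections of half-spaces determined by available points. Coefficients may depend on $n$ and on all distances encountered. In particular, (1.1) with $f=0$ and the Mann, Ishikawa, Halpern, inertial and CQ iterations on $H$ all have bounded memory.

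Some condition like (2.2) is needed for a count of points to be meaningful. Otherwise the coordinates of arbitrarily many points could be written into $\omega_n$.

For a unit vector $a$ and $b\in\mathbb R$, let $T_{a,b}x=x-(\langle a,x\rangle-b)a$ be the projection onto the hyperplane $\langle a,x\rangle=b$.

**Lemma 2.3.** *Let $M\subset H$ be a finite-dimensional subspace containing $a$ and the entries of $\mathbf p$, and let $\Psi_n(\omega,\mathbf p,T_{a,b})=(\omega',\mathbf p')$. Then the entries of $\mathbf p'$ lie in $M$. Moreover, for every linear isometry $I:M\to H$,*
$$\Psi_n(\omega,I\mathbf p,T_{Ia,b})=(\omega',I\mathbf p').$$

*Proof.* For a surjective linear isometry $U$, we have $UT_{a,b}U^{-1}=T_{Ua,b}$. Taking $U=2P_M-\mathrm{Id}$ in (2.2) gives $U\mathbf p'=\mathbf p'$, which is the first assertion. For the second, extend $I$ to an orthogonal transformation of $M+IM$, extend it by the identity on $(M+IM)^\perp$, and apply (2.2). $\square$

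Consequently, the method can be run on linear equations in any finite-dimensional Euclidean space $M$ with $\dim M\le\dim H$. We embed $M$ in $H$, run the method, and pull the stored points back. The outcome does not depend on the embedding.

The next lemma is the core of the lower bound. Let $e_*,e_0,e_1,\dots$ be an orthonormal basis of an auxiliary space $\ell^2$. A *word* is a finite, possibly empty, sequence $(\varphi_1,\dots,\varphi_t)$ of nonnegative numbers. Along a word we put
$$h_t=e_0+\sum_{j=1}^t\varphi_je_j.$$

**Lemma 2.4.** *Let $k\in\mathbb N$. Suppose that a subspace $N_t=N(\varphi_1,\dots,\varphi_t)$ of $\ell^2$ is assigned to every word, with $N_0=\mathbb Re_0$ and, for $t\ge1$,*
$$h_t\in N_t\subset M_t:=N_{t-1}+\mathbb Re_t,\qquad\dim N_t\le k+1.\tag{2.3}$$
*Then there are a nonnegative sequence $\{\varphi_j\}$ with $\sum_j\varphi_j^2<\infty$, a constant $K$, positive integers $s_i<t_i$ with $t_i+1<s_{i+1}$, and sets $\Gamma_i\subset\{s_i+1,\dots,t_i\}$ such that, for every $i\in\mathbb N$:*

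(i) *$\varphi_{s_i}=\varphi_{t_i+1}=0$ and $\sum_{j\in\Gamma_i}\varphi_j=1$;*

(ii) *the vector $g_i=\sum_{j\in\Gamma_i}e_j$ satisfies $\|P_{M_t}g_i\|\le K$ for $s_i<t\le t_i$.*

*Proof.* Let $Q_t$ be the orthogonal projection onto $\operatorname{span}\{e_0,\dots,e_t\}$. By (2.3), for $s<t$,
$$N_t\subset M_t\subset N_s+\operatorname{span}\{e_{s+1},\dots,e_t\},\qquad Q_sN_t\subset N_s.\tag{2.4}$$
For $s\le t$, let $\sigma_1(s,t)\ge\sigma_2(s,t)\ge\cdots$ be the singular values of $Q_sP_{N_t}$. They measure how much of the first $s$ stages is retained in $N_t$. The *cost* of extending a word from length $s$ to length $t$ is $\sum_{s<j\le t}\varphi_j^2$. The trivial extension is allowed.

*Step 1: the number of directions that cannot be erased.* Call an integer $\nu\ge0$ *attainable* if every word, of length $s$ say, has for every $\tau>0$ an extension of cost less than $\tau$ whose length $t$ satisfies $\sigma_{\nu+1}(s,t)<\tau$.

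The integer $k+1$ is attainable, since $\sigma_{k+2}=0$. The integer $0$ is not, since $\sigma_1(0,t)\ge1/\|h_t\|$. Let $\nu\ge1$ be the least attainable integer. Since $\nu-1$ is not attainable, there are a word of length $s$ and $\eta\in(0,1]$ such that
$$\sigma_\nu(s,t)\ge\eta$$
for each of its extensions with cost $c(t):=\sum_{s<j\le t}\varphi_j^2<\eta$. Fix this word, and call these extensions *admissible*. For an admissible word, put
$$\Delta(t)=\prod_{l=1}^\nu\sigma_l(s,t)^2\in[\eta^{2\nu},1].$$
By (2.4),
$$Q_sP_{N_{t'}}=(Q_sP_{N_t})\,Q_tP_{N_{t'}}\qquad(s\le t\le t'),\tag{2.5}$$
so $\Delta$ does not increase when a word is extended.

*Step 2: retaining new directions decreases $\Delta$.* Let $s\le t\le t'\le t''$ along an admissible word, and suppose that $\sigma_{\nu+1}(t',t'')\le\tau\le\eta/2$. We claim that every $g\in\operatorname{span}\{e_{t+1},\dots,e_{t'}\}$ satisfies
$$\|P_{N_{t''}}g\|\le\frac4\eta\left(\sqrt{\log\frac{\Delta(t)}{\Delta(t'')}}+\tau\right)\|g\|.\tag{2.6}$$

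We may assume $\|g\|=1$. Let $V\subset N_{t''}$ be spanned by right singular vectors for the $\nu$ largest singular values of $Q_sP_{N_{t''}}$. Then $\|Q_sv\|\ge\eta\|v\|$ on $V$, and $Q_s$ multiplies $\nu$-dimensional volumes in $V$ by $\Delta(t'')^{1/2}$.

All singular values of $Q_t|_V$ are at most $1$. Since $Q_tg=0$, we have $\|Q_tv\|^2\le\|v\|^2-\langle v,g\rangle^2$, so the smallest of them is at most $(1-\|P_Vg\|^2)^{1/2}$. Comparing volumes in (2.5) gives $\Delta(t'')\le\Delta(t)(1-\|P_Vg\|^2)$. Hence
$$\|P_Vg\|^2\le\log\frac{\Delta(t)}{\Delta(t'')}.\tag{2.7}$$

By assumption, $N_{t''}$ has a subspace $Z$ of codimension $\nu$ on which $\|Q_sy\|\le\|Q_{t'}y\|\le\tau\|y\|$. As $\tau<\eta$, we have $V\cap Z=\{0\}$. Thus every unit vector $x\in N_{t''}$ can be written as $v+y$ with $v\in V$ and $y\in Z$. From
$$\eta\|v\|\le\|Q_sv\|\le1+\tau\|y\|\le1+\tau(1+\|v\|)$$
we obtain $\|v\|\le3/\eta$ and $\|y\|\le4/\eta$. Since $Q_{t'}g=g$,
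$$|\langle x,g\rangle|\le\frac3\eta\|P_Vg\|+\frac{4\tau}\eta.$$
Together with (2.7), this proves (2.6).

*Step 3: construction of the sequence.* For admissible words, put
$$\Phi(t)=\log\Delta(t)+\Lambda c(t),\qquad\Lambda=\frac4\eta\Big(1+\nu\log\frac1\eta\Big).$$
The function $\Phi$ is bounded below, $\Phi(s)\le0$, and an extension increases $\Phi$ by at most $\Lambda$ times its cost. Also, an admissible word with $\Phi(t)\le1$ has $c(t)<\eta/2$. Choose positive integers $p_i$ such that $\beta_i=1/p_i$ satisfy $2\Lambda\sum_i\beta_i\le1$. In particular, $2\beta_i\le\eta/4$.

We proceed in stages, starting from the word fixed in Step 1. Stage $i$ begins with an admissible word for which $\Phi\le2\Lambda\sum_{l<i}\beta_l$. Choose an admissible extension that does not increase $\Phi$ and brings it within $\beta_i$ of its infimum over all admissible extensions of this word. Append the letter $0$, which preserves both properties, and call the resulting length $s_i$. Then $c(s_i)<\eta/2$, and every further admissible extension satisfies $\Phi(t)\ge\Phi(s_i)-\beta_i$. Equivalently,
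$$\log\frac{\Delta(s_i)}{\Delta(t)}\le\beta_i+\Lambda\big(c(t)-c(s_i)\big).\tag{2.8}$$

Now repeat the following two operations $p_i$ times.

- Append the letter $\beta_i$, and put its index $t'$ into $\Gamma_i$.
- Using the attainability of $\nu$, extend at cost less than $\beta_i^2$ to a length $t''$ with $\sigma_{\nu+1}(t',t'')<\beta_i^2$.

Call the final length $t_i$, and append one more $0$. The cost incurred after $s_i$ is less than $2p_i\beta_i^2=2\beta_i$. Hence all these words are admissible, and $\Phi(t_i+1)\le2\Lambda\sum_{l\le i}\beta_l$. The construction therefore continues indefinitely. It yields a square summable sequence satisfying (i).

To prove (ii), consider one of the pairs $t',t''$ above. The vector $Q_{t''}g_i$ lies in $\operatorname{span}\{e_{s_i+1},\dots,e_{t'}\}$ and has norm at most $\beta_i^{-1/2}$. Applying (2.6) to it, with $t=s_i$ and $\tau=\beta_i^2$, and using (2.8), we get
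$$\|P_{N_{t''}}g_i\|\le K_0:=\frac4\eta\big(\sqrt{1+2\Lambda}+1\big).$$
Also $P_{N_{s_i}}g_i=0$. Given $s_i<t\le t_i$, let $\bar t$ be the largest number less than $t$ among $s_i$ and the lengths $t''$. Exactly one element of $\Gamma_i$ lies in $\{\bar t+1,\dots,t\}$. Thus (2.4) gives $\|P_{M_t}g_i\|^2\le K_0^2+1$, a bound independent of $i$. $\square$

## 3. Main Results

We first describe the algorithm. Fix an infinite set $A\subset\mathbb N$ with $1\in A$. The iterates $x_j$ with $j\in A$ are kept as possible anchors. Starting from $x_1=u\in C$ and $E_1=0$, define
$$
\begin{cases}
y_n=J_{\lambda_n}x_n,\\
z_n=\frac12y_n\oplus\frac12T_ny_n,\\
x_{n+1}=\alpha_nx_{j(n)}\oplus(1-\alpha_n)z_n,
\end{cases}\tag{3.1}
$$
where
$$
\begin{aligned}
G_n&=E_n+d(x_n,y_n)^2+d(y_n,z_n)^2,\\
\rho_n&=\max_{j\in A,\ j\le n}\frac{\max\{d(z_n,x_j)^2-G_n+E_j,\,0\}}{2d(z_n,x_j)},\\
\alpha_n&=\frac{\rho_n}{d(z_n,x_{j(n)})},\qquad E_{n+1}=G_n+\rho_n^2.
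\end{aligned}\tag{3.2}
$$
Here $j(n)$ is the least index attaining the maximum, and $0/0=0$. Since $E_j\le G_n$ for $j\le n$, the formulas are well defined and $0\le\alpha_n\le1/2$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space, let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, and let $\{T_n\}$ be any sequence of nonexpansive self-mappings of $C$. Suppose that $\lambda_n>0$ and $\sum_n\lambda_n^2=\infty$. Let $\{x_n\}$ be generated by (3.1)–(3.2), and put $E=\lim_nE_n\in[0,\infty]$. Then:*

(i) *$d(x_n,q)^2+E_n\le d(u,q)^2$ for all $q\in\Omega$ and $n\in\mathbb N$.*

(ii) *$d(x_j,x_n)^2\le9(E_n-E_j)$ whenever $j\in A$ and $j\le n$.*

(iii) *If $E<\infty$, in particular if $\Omega\ne\emptyset$, then $\{x_n\}$ converges strongly to a minimizer $x^*$ of $f$ with $d(x^*,T_nx^*)\to0$.*

(iv) *If $\{T_n\}$ is uniformly closed, then $\Omega\ne\emptyset$ if and only if $E<\infty$. In that case, $x^*$ is the point of $\Omega$ nearest to $u$, and $E=d(u,x^*)^2$.*

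*Proof.* (i) The assertion is clear for $n=1$. Assume it holds up to $n$. By Lemma 2.1 and (2.1),
$$d(y_n,q)^2\le d(x_n,q)^2-d(x_n,y_n)^2,\qquad d(z_n,q)^2\le d(y_n,q)^2-d(y_n,z_n)^2.$$
Hence $d(z_n,q)^2+G_n\le d(u,q)^2$, which settles the case $\rho_n=0$. Otherwise, write $j=j(n)$, $\alpha=\alpha_n$ and $\delta=d(z_n,x_j)$. Then $\delta^2-G_n+E_j=2\alpha\delta^2$, and (2.1) gives
$$
\begin{aligned}
d(u,q)^2-d(x_{n+1},q)^2&\ge\alpha E_j+(1-\alpha)G_n+\alpha(1-\alpha)\delta^2\\
&=G_n+\alpha^2\delta^2=E_{n+1}.
\end{aligned}
$$

(ii) Let $j\in A$ and $j\le n$. The definition of $\rho_n$ gives $d(z_n,x_j)^2-2\rho_nd(z_n,x_j)\le G_n-E_j$, that is,
$$\big(d(z_n,x_j)-\rho_n\big)^2\le E_{n+1}-E_j.\tag{3.3}$$
Since $d(x_{n+1},z_n)=\rho_n\le(E_{n+1}-E_j)^{1/2}$, it follows that
$$d(x_{n+1},x_j)\le2\rho_n+(E_{n+1}-E_j)^{1/2}\le3(E_{n+1}-E_j)^{1/2}.$$

(iii) If $\Omega\neq\emptyset$, then $E<\infty$ by (i). Suppose $E<\infty$. By (ii), all iterates after an index $j\in A$ lie within $3(E-E_j)^{1/2}$ of $x_j$. Since $A$ is infinite, $\{x_n\}$ is a Cauchy sequence. Let $x^*\in C$ be its limit. We have
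$$\sum_{n=1}^\infty\big(d(x_n,y_n)^2+d(y_n,z_n)^2+\rho_n^2\big)=E,\tag{3.4}$$
so $y_n\to x^*$ and $z_n\to x^*$. Therefore
$$d(x^*,T_nx^*)\le2d(x^*,y_n)+2d(y_n,z_n)\to0.$$
For any $q\in C$, Lemma 2.1 and the triangle inequality yield
$$f(y_n)\le f(q)+\frac{d(x_n,y_n)}{\lambda_n}\,d(y_n,q).$$
By (3.4) and $\sum_n\lambda_n^2=\infty$, the ratio $d(x_n,y_n)/\lambda_n$ tends to $0$ along a subsequence. Lower semi-continuity now gives $f(x^*)\le f(q)$.

(iv) If $E<\infty$, then $x^*\in\Omega$ by (iii) and (1.2). The converse was noted above. Letting $n\to\infty$ in (3.3) with $j=1$, and using (i), we obtain
$$d(u,x^*)^2\le E\le d(u,q)^2\qquad(q\in\Omega).$$
This proves the remaining assertions. $\square$

We now show that the growing store of anchors cannot be replaced by any use of boundedly many points.

**Theorem 3.2.** *Let $k\in\mathbb N$, let $H$ be a real Hilbert space with $\dim H\ge k+4$, and consider a one-pass method on $H$ whose memory satisfies $m(n)\le k$ for infinitely many $n$. Let $\varepsilon\in(0,1)$, and let $\delta_n>0$ satisfy $\sum_n\delta_n=\infty$. Then there are a subspace $W\subset H$ of dimension $k+4$, a point $q\in W\setminus\{0\}$ and unit vectors $a_n\in W$ such that the projections*
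$$T_nx=x-\langle a_n,x-q\rangle a_n$$
*have the following properties.*

(i) *$\|a_{n+1}-a_n\|\le\delta_n$, and hence $\|T_{n+1}x-T_nx\|\le2\delta_n\|x-q\|$ for all $x\in H$.*

(ii) *$\limsup_n|\langle a_n,v\rangle|>0$ for every nonzero $v\in W$. Hence $\{T_n\}$ is uniformly closed, and its common fixed point set is $\Omega=q+W^\perp$.*

(iii) *When the method is started at $0$, every point $x$ that it ever stores lies in $W$ and satisfies*
$$\operatorname{dist}(x,\Omega)\ge(1-\varepsilon)\operatorname{dist}(0,\Omega).$$

*Proof.* We first run the method in $\ell^2$, where every round introduces a new orthogonal direction. We then fold this run into $W$ by isometries that the method cannot detect.

*Step 1: the run in $\ell^2$.* We associate a finite run with every word, one round for each letter. Initially all stored points are $0$, and $N_0=\mathbb Re_0$.

Suppose that, after round $t-1$, the stored points and $h_{t-1}$ lie in a subspace $N_{t-1}\subset\operatorname{span}\{e_0,\dots,e_{t-1}\}$ of dimension at most $k+1$. Put $M_t=N_{t-1}+\mathbb Re_t$. In round $t$, we run the method in $M_t$ on a finite list of equations
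$$\langle a,x\rangle=\langle a,h_t\rangle,\qquad a\in M_t,\quad\|a\|=1,$$
one equation per step. We choose the list so that:

- the first normal is $h_{t-1}/\|h_{t-1}\|$ and the last is $h_t/\|h_t\|$;
- the normals include an orthonormal basis of $M_t$;
- the normals used at steps $n$ and $n+1$ differ by at most $\delta_n$;
- at most $k$ points are stored at the end of the round.

The first three requirements can be met by moving along great circles, because $\dim M_t\ge2$ and $\sum_n\delta_n=\infty$. The fourth is met by repeating the last equation. We fix one such list for each word $(\varphi_1,\dots,\varphi_t)$.

By Lemma 2.3, the stored points stay in $M_t$. Let $N_t$ be the span of $h_t$ and the points stored at the end of the round. Then (2.3) holds. Fix the sequence $\{\varphi_j\}$ and the objects $K,s_i,t_i,g_i$ supplied by Lemma 2.4, and consider the corresponding infinite run. Put
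$$h=\kappa e_*+\lim_th_t,\qquad r_t=h-h_t,$$
where $\kappa\ge1$ is so large that $\kappa\ge(1-\varepsilon)\|h\|$. Since $r_t\perp M_t$, the point $h$ satisfies every equation of the run. Moreover,
$$\kappa\le\|r_t\|=\operatorname{dist}(h,M_t)\le\|h\|.\tag{3.5}$$

*Step 2: folding the run into $W$.* Take any subspace $W\subset H$ of dimension $k+4$. With $M_0=N_0$, put
$$B_t=M_t+\mathbb Rh,\qquad B_t'=N_t+\mathbb Rh.$$
Then $B_t$ is the orthogonal sum of $M_t$ and $\mathbb Rr_t$, and $r_t\in B_t'\subset B_t$. For $t\ge1$, the space $B'_{t-1}$ has dimension at most $k+2$ and codimension one in $B_t$. Let $w_t\in B_t$ be a unit vector orthogonal to $B'_{t-1}$.

Starting from an arbitrary $I_0$, we shall choose linear isometries $I_t:B_t\to W$ such that
$$I_t=I_{t-1}\quad\text{on }B'_{t-1}.\tag{3.6}$$
In doing so, we may take for $I_tw_t$ any unit vector of
$$W_t:=W\cap(I_{t-1}B'_{t-1})^\perp,\qquad\text{where }\dim W_t\ge2.$$

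Whatever choices are made, $q=I_th$ is independent of $t$. Define $\{a_n\}$ by applying $I_t$ to the normals of round $t$. The right-hand sides of the equations are unchanged, since $\langle I_ta,q\rangle=\langle a,h\rangle=\langle a,h_t\rangle$.

The points carried from round $t-1$ to round $t$ lie in $B'_{t-1}$. Hence Lemma 2.3, (3.6) and induction show that the points stored during round $t$ of the run in $H$ are the images under $I_t$ of those stored in $\ell^2$. By (3.5), each such point $x\in W$ satisfies
$$\|x-q\|\ge\kappa\ge(1-\varepsilon)\|q\|.\tag{3.7}$$
The normal shared by rounds $t-1$ and $t$ also lies in $B'_{t-1}$, so (i) holds. It remains to choose the isometries so that (ii) holds, because (iii) then follows from (3.7).

*Step 3: turning the error vector.* We specify $I_t$ for $s_i<t\le t_i$. Since $0\le\langle g_i,r_t\rangle\le1$ and $\|r_t\|\ge1$, Lemma 2.4(ii) gives
$$\|P_{B_t}g_i\|\le R:=\sqrt{K^2+1}\qquad(s_i<t\le t_i).\tag{3.8}$$
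In particular, $\|P_{B'_{s_i}}g_i\|\le R$. We can therefore choose $y\in W$ with $\|y\|=R$ and $\langle y,I_{s_i}v\rangle=\langle g_i,v\rangle$ for all $v\in B'_{s_i}$. We now arrange that
$$\langle y,I_tv\rangle=\langle g_i,v\rangle\qquad(v\in B_t,\ s_i<t\le t_i).\tag{3.9}$$

Suppose that this identity holds for $I_{t-1}$ on $B'_{t-1}$. By (3.8),
$$\|P_{W_t}y\|^2=R^2-\|P_{B'_{t-1}}g_i\|^2\ge\langle g_i,w_t\rangle^2.$$
As $\dim W_t\ge2$, some unit vector of $W_t$ has inner product $\langle g_i,w_t\rangle$ with $y$. Taking it as $I_tw_t$ gives (3.9).

It follows that
$$\langle y,I_{s_i}r_{s_i}\rangle=\sum_{j\in\Gamma_i}\varphi_j=1,\qquad\langle y,I_{t_i}r_{t_i}\rangle=0.$$
Let $L_t$ be the line spanned by $I_tr_t$. Then $\operatorname{dist}(I_{s_i}r_{s_i},L_{t_i})\ge1/R$, so the sine of the angle between $L_{s_i}$ and $L_{t_i}$ is at least $2\gamma$, where $\gamma=1/(2R\|h\|)$. The sine of the angle between lines satisfies the triangle inequality. Hence every unit vector $v\in W$ satisfies
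$$\max\{\operatorname{dist}(v,L_{s_i}),\operatorname{dist}(v,L_{t_i})\}\ge\gamma.\tag{3.10}$$
The constant $\gamma$ does not depend on $i$.

*Step 4: uniform closedness.* Fix in advance a sequence $\{v_i\}$ every tail of which is dense in the unit sphere of $W$. For $t=s_i$ and for $t=t_i+1$, choose $I_tw_t$ so that $P_{W_t}v_i$ is a multiple of it. These indices were not used in Step 3. Make all remaining choices arbitrarily.

For these two values of $t$, we have $v_i\in I_tB_t$, which is the orthogonal sum of $I_tM_t$ and $L_t$. Thus
$$\|P_{I_tM_t}v_i\|=\operatorname{dist}(v_i,L_t).$$
Since $\varphi_{t_i+1}=0$, we have $r_{t_i+1}=r_{t_i}$, and so $L_{t_i+1}=L_{t_i}$ by (3.6). By (3.10), one of the two rounds therefore satisfies $\|P_{I_tM_t}v_i\|\ge\gamma$.

The normals of that round include an orthonormal basis of $I_tM_t$, so one of them satisfies $|\langle a_n,v_i\rangle|\ge\gamma/\sqrt{k+2}$. By density,
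$$\limsup_{n\to\infty}|\langle a_n,v\rangle|\ge\frac{\gamma}{\sqrt{k+2}}\,\|v\|\qquad(v\in W).$$
Finally, $\|x-T_nx\|=|\langle a_n,P_W(x-q)\rangle|$. This tends to $0$ only if $x\in q+W^\perp$, and every such $x$ is fixed by all $T_n$. This proves (ii). $\square$

The two theorems determine which memory sizes are sufficient.

**Theorem 3.3.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $m(n)\ge2$ for all $n$. The following are equivalent.*

(a) *$m(n)\to\infty$.*

(b) *Some one-pass method with memory $m$ converges strongly to the common fixed point nearest to its starting point, for every starting point and every uniformly closed sequence of nonexpansive mappings with a common fixed point.*

(c) *Some one-pass method with memory $m$ has a common fixed point among the weak cluster points of its iterates, for every starting point and every uniformly closed sequence of hyperplane projections with a common fixed point.*

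*If instead $\dim H=N<\infty$, then the least constant memory for which* (b) *holds lies between $N-3$ and $N+2$.*

*Proof.* Assume (a). Choose $A=\{1=n_1<n_2<\cdots\}$ such that $m(n)\ge i+1$ for $n\ge n_i$. With $f=0$, process (3.1)–(3.2) is a one-pass method with memory $m$. It stores $x_n$ and the anchors, fills unused entries with copies of $x_n$, and keeps the numbers $E_j$ in $\omega_n$. Theorem 3.1 gives (b), and (b) clearly implies (c).

If (a) fails, then Theorem 3.2 applies for some $k$. The iterates stay in the finite-dimensional space $W$, at distance bounded away from zero from $\Omega$. Hence none of their weak cluster points lies in $\Omega$, and (c) fails.

In dimension $N$, Theorem 3.2 excludes every constant memory $k\le N-4$. For the upper bound, run (3.1) while storing $x_n$ and an affinely independent set of anchors that spans the affine hull of all anchors so far. A new anchor is added to this set only when it lies outside that hull. The barycentric coordinates of the other anchors are invariant under isometries and can be kept in $\omega_n$. This uses at most $N+2$ points. $\square$

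**Remark 3.4.**

(i) Theorem 3.1 gives the conclusion of [18, Theorem 3.1] for the new process without the AKTT condition. Theorem 3.2(i) shows that, for (1.1) and every other one-pass method with bounded memory, the summable bound in the AKTT condition cannot be replaced by any nonsummable bound, even when (1.2) is assumed.

(ii) Inequality (ii) of Theorem 3.1 takes the place of the Pythagorean inequality behind the shrinking projection method [5,22]. The weight in (3.2) optimally averages two quadratic inequalities, an idea found in Haugazeau's method [6] and in the work of Drusvyatskiy et al. [8]. Adaptive weights for a single Halpern anchor were studied by He et al. [11].

(iii) Turning a vector through many small angles with little loss of norm is the mechanism of the counterexamples of Hundal [12] and of Kopecká and Müller [14], which concern specific projection iterations. Choosing unseen directions adversarially goes back to Nemirovski and Yudin [17]. Memory lower bounds for linear regression, measured in bits and concerning sample complexity, were obtained by Sharan et al. [21]. Theorem 3.2 instead excludes convergence at any rate.

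(iv) The lower bound concerns exactly the methods of Definition 2.2. It makes no claim about randomized methods, methods that use a distinguished coordinate system, or methods that can call earlier mappings again. We also do not claim that the sequence in Theorem 3.2 repeats each of its members infinitely often.

## 4. Applications and Examples

For a particular process such as (1.1), the failure can already be seen in the plane.

**Example 4.1.** In $\mathbb R^2$, let $\theta_n=\log\log(n+2)$, $v_n=(\cos\theta_n,\sin\theta_n)$ and $T_nx=\langle x,v_n\rangle v_n$. Every unit vector is a cluster point of $\{v_n\}$, so $\{T_n\}$ is uniformly closed and its only common fixed point is $0$.

Run (1.1) with $f=0$, $\alpha_n=1/(n+1)$, $\beta_n=1$ and $x_1=u\ne0$. Then $\|x_n\|\le\|u\|$. With $\xi_n=\langle x_n-u,v_n\rangle$, we have $\langle x_{n+1}-u,v_n\rangle=(1-\alpha_n)\xi_n$, and therefore
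$$(n+1)|\xi_{n+1}|\le n|\xi_n|+\frac{2\|u\|}{\log(n+2)}.$$
It follows that $\xi_n\to0$ and $x_{n+1}-T_nu\to0$. Thus every point of the circle with diameter $[0,u]$ is a cluster point of (1.1). By Theorem 3.1, process (3.1) converges to $0$.

### 4.1. Linear Inverse Problems

Suppose that measurements $\langle a_n,x\rangle=b_n$, with $\|a_n\|=1$, arrive one at a time, and that $x$ must lie in a closed convex set $D\subset H$.

**Theorem 4.2.** *Suppose that the system has a solution in $D$, and that $\limsup_n|\langle a_n,v\rangle|>0$ for every nonzero $v$ in the closed span of $\{a_n\}$. Let $x_1=u\in H$ and*
$$
\begin{cases}
y_n=P_Dx_n,\\
z_n=y_n-\frac12(\langle a_n,y_n\rangle-b_n)a_n,\\
x_{n+1}=\alpha_nx_{j(n)}+(1-\alpha_n)z_n,
\end{cases}
$$
*where $P_D$ is the metric projection and $\alpha_n,j(n)$ are given by (3.2). Then $\{x_n\}$ converges in norm to the solution in $D$ nearest to $u$.*

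*Proof.* Let $q$ be a solution. If $\langle a_n,x\rangle-b_n\to0$, then the hypothesis forces the projection of $x-q$ onto the closed span of $\{a_n\}$ to vanish. Hence $x$ solves every equation, and $\{T_{a_n,b_n}\}$ is uniformly closed. Apply Theorem 3.1 with $C=H$, $\lambda_n=1$ and $f$ the indicator function of $D$. $\square$

By Theorem 3.2, no one-pass method storing $k$ points has this property when $D=H$ and $\dim H\ge k+4$.

### 4.2. Minimization Problems

**Theorem 4.3.** *Let $f_1,f_2,\dots$ be proper, convex and lower semi-continuous functions on a complete CAT(0) space, with a common minimizer. Let $i:\mathbb N\to\mathbb N$ take every value infinitely often, and let $T_n$ be the resolvent of $f_{i(n)}$ with parameter $1$. Then process (3.1)–(3.2), with $f=0$, converges strongly to the common minimizer nearest to $u$.*

*Proof.* If $d(x,T_nx)\to0$, then $x$ is fixed by each resolvent, because each occurs infinitely often. Thus $\{T_n\}$ is uniformly closed. The result follows from Lemma 2.1 and Theorem 3.1. $\square$

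The process does not use the indices $i(n)$, and there is no restriction on the gaps between repetitions. Without anchors, products of resolvents in arbitrary order can fail to converge strongly even for the indicator functions of three closed subspaces of a Hilbert space [14].
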